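# A short proof of convexity and existence for the maximum-likelihood reconstruction of images with Poisson and Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2008, Benvenuto *et al* studied the maximum-likelihood reconstruction of images affected by photon-counting noise and additive Gaussian noise. They assumed a non-negative imaging matrix with no zero row or column and a known non-negative background. Their main result is that the negative log-likelihood is convex on the cone of non-negative objects, is strictly convex exactly when the matrix is injective, and attains its minimum. We give a short, self-contained proof. Differentiating the series that defines the likelihood of a pixel merely rescales it and its argument, and this reduces convexity to the positivity of a variance. Under the same assumptions, the same lemma shows that the exact expectation-maximization iteration converges to a minimizer from every strictly positive starting point, a question those authors left open. It also gives their high-count approximation of the iteration, with relative error $O(1/t)$ in place of $O(1/\sqrt t)$, when the detected value $t$ is large and its expected value lies within $O(\sqrt t)$ of it.

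## 1. Introduction

In the maximum-likelihood (ML) approach to image reconstruction, the noise model determines the function to be minimized. For a charge-coupled-device camera, the standard model [12] adds Gaussian read-out noise to a Poisson count of photoelectrons. The likelihood of each pixel is then an infinite series, and the convexity of its negative logarithm is not evident.

We use the notation of Benvenuto *et al* [1]. The object $x=\{x_j\}_{j\in R}$ belongs to the cone $\mathcal C$ of non-negative vectors, and the detected image $y=\{y_i\}_{i\in S}$ is an arbitrary real vector. The index sets $R$ and $S$ are finite. Throughout the paper, the background $b\ge0$ and the read-out variance $\sigma^2>0$ are known, and the imaging matrix satisfies

$$
H_{i,j}\ge0,\qquad h_j:=\sum_{i\in S}H_{i,j}>0\quad(j\in R),\qquad \sum_{j\in R}H_{i,j}>0\quad(i\in S). \tag{1}
$$

The pixels are independent, and $y_i$ is the sum of a Poisson variable with mean $(Hx+b)_i$ and an independent centred Gaussian variable with variance $\sigma^2$. For $s\ge0$ and real $t$, put

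$$
p(s;t)=\sum_{n=0}^{\infty}\frac{s^n}{n!}\,e^{-(n-t)^2/(2\sigma^2)},\qquad f(s;t)=s-\ln p(s;t). \tag{2}
$$

Up to an additive constant, the negative log-likelihood is

$$
J(x)=\sum_{i\in S}f\big((Hx+b)_i;\,y_i\big),\qquad x\in\mathcal C. \tag{3}
$$

The main result of [1], stated there as propositions 1–3, is that $J$ is convex, that it is strictly convex if and only if $\ker H=\{0\}$, and that it has a minimum point, which is unique when $\ker H=\{0\}$. The decisive inequality is $(p')^2>pp''$, where primes denote derivatives in $s$. It is proved in [1] by expanding the difference as a double series, splitting the sum along the diagonal and pairing the terms. Chouzenoux *et al* [3] later studied the convexity of $J$ and the Lipschitz continuity of its gradient as a basis for regularized reconstruction. The inequality can also be deduced from a theorem of Biernacki and Krzyż on quotients of power series [2], or from the reality of the zeros of $p$, which follows from a theorem of Laguerre [9]. In both cases the cited theorem does the work.

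Our proof needs neither a double series nor an outside theorem. It rests on the observation that $p$ is a rescaled *deformed exponential*, so that $p'(s)=\kappa p(\rho s)$ with constants $\kappa>0$ and $0<\rho<1$. This equation is classical [9], and the resulting expression for $p'/p$ is used in the study of the zeros, for example in [7]. The only other ingredient is the familiar formula for the variance of a power series distribution [10]. We verify both below.

An iterative method for minimizing $J$ was proposed by Llacer and Nuñez [8] and derived as an expectation-maximization algorithm by Snyder *et al* [12]. It is shown in [1] that its limit, if there is one, is a minimum point. Convergence itself is left open there (see also the discussion in [5]), and we know of no later proof. For pure Poisson noise, convergence is a classical result [4, 6, 13], with a particularly short proof due to Zhao [14].

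Section 2 contains the whole proof of the main result. The rest of the paper draws two further consequences from the same lemma. Section 3 proves the convergence of the iteration and states a sharper form of the approximation found in [1], which is derived in the appendix. Section 4 comments on the scope of the argument.

## 2. Convexity and the existence of ML solutions

Fix $t$ and omit it from the notation. The function $p$ is entire and is positive on $[0,\infty)$, so its series can be differentiated term by term and $J$ is smooth. Since $(n+1-t)^2=(n-t)^2+2n+1-2t$, we have

$$
p'(s)=\sum_{n=0}^{\infty}\frac{s^n}{n!}\,e^{-(n+1-t)^2/(2\sigma^2)}=\kappa\,p(\rho s),
\qquad \rho=e^{-1/\sigma^2}<1,\quad \kappa=e^{(t-1/2)/\sigma^2}. \tag{4}
$$

Define

$$
g(s)=\frac{p'(s)}{p(s)}=\kappa\,\frac{p(\rho s)}{p(s)}>0,\qquad m(s)=s\,g(s). \tag{5}
$$

**Lemma 1.** *For every real $t$ and every $s>0$, we have $m'(s)>0$ and $g'(s)<0$.*

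**Proof.** Dividing the terms of the series in (2) by $p(s)$ gives positive probabilities $\pi_0,\pi_1,\dots$ with mean $\sum n\pi_n=m(s)$. Differentiation gives $s\,m'(s)=\sum n^2\pi_n-m(s)^2$. This is their variance, so $m'(s)>0$. Taking the logarithmic derivative of $g$ in (5), we obtain

$$
\frac{s\,g'(s)}{g(s)}=m(\rho s)-m(s)<0, \tag{6}
$$

because $\rho s<s$. □

**Proposition 1.** *The function $J$ is convex on $\mathcal C$. It is strictly convex if and only if $\ker H=\{0\}$.*

**Proof.** By lemma 1, $f'=1-g$ is strictly increasing, so $f$ is strictly convex on $[0,\infty)$. Hence, for $x,z\in\mathcal C$ and $0<\alpha<1$,

$$
J(\alpha x+(1-\alpha)z)\le\alpha J(x)+(1-\alpha)J(z),\quad\text{with equality if and only if } Hx=Hz. \tag{7}
$$

Every real vector is a difference of two elements of $\mathcal C$. Equality therefore occurs for some $x\ne z$ exactly when $\ker H\ne\{0\}$. □

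**Proposition 2.** *The function $J$ is non-negative and continuous on $\mathcal C$, and it attains its minimum. Every local minimum is global. If $x^*$ is one minimum point, the set of all of them is $\{x\in\mathcal C: Hx=Hx^*\}$. In particular, $x^*$ is unique when $\ker H=\{0\}$.*

**Proof.** Continuity has been noted, and $J\ge0$ because $p(s)\le e^s$. Expanding $(n-t-\sigma^2)^2\ge0$ gives $(n-t)^2/(2\sigma^2)\ge n-t-\sigma^2/2$, and hence $p(s)\le\exp(t+\sigma^2/2+s/e)$. Since $1-1/e>1/2$,

$$
J(x)\ge\frac12\sum_{j\in R}h_jx_j-\sum_{i\in S}\Big(y_i+\frac{\sigma^2}{2}\Big). \tag{8}
$$

All the $h_j$ are positive, so the sublevel sets of $J$ in $\mathcal C$ are compact and the minimum is attained. The remaining assertions follow from (7) and from the fact that $J$ depends on $x$ only through $Hx$. □

This completes the proof of the main result.

**Remark 1.** Since $-g'=((p')^2-pp'')/p^2$, lemma 1 includes the inequality in lemma 2 of [1]. Equation (6) also gives, for $s>0$,

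$$
0<f''(s)=g(s)\,[\,g(s)-\rho\,g(\rho s)\,]\le(1-\rho)\,g(s)^2\le(1-\rho)\,\kappa^2,
$$

which recovers the Lipschitz constant of [3].

**Remark 2.** In [1], existence is inferred from convexity, non-negativity and local boundedness. These properties alone do not suffice, as $e^{-s}$ on $[0,\infty)$ shows. The estimate (8) supplies the missing step.

## 3. The convergence of the iterative algorithm

For $x\in\mathcal C$, let $G(x)$ be the positive vector with components $G_i(x)=g((Hx+b)_i;y_i)$. Then $\nabla J(x)=h-H^TG(x)$. At a minimum point $x^*$, writing $G^*=G(x^*)$, the first-order conditions are

$$
(H^TG^*)_j\le h_j\quad(j\in R),\qquad\text{with equality whenever } x_j^*>0. \tag{9}
$$

With products and quotients taken componentwise, the algorithm of [8, 12] is

$$
x^{(k+1)}=T(x^{(k)}),\qquad T(x)=\frac{x}{h}\,H^TG(x). \tag{10}
$$

By (1), $T$ maps strictly positive vectors to strictly positive vectors.

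As in the Poisson case [4, 6, 13, 14], we measure progress by the Kullback–Leibler divergence

$$
D(z,x)=\sum_{j\in R}h_j\Big(z_j\ln\frac{z_j}{x_j}+x_j-z_j\Big),\qquad z\ge0,\ x>0, \tag{11}
$$

with $0\ln0=0$. The use of Jensen's inequality in the next lemma, and the subsequence argument that follows it, come from those works. The additional step needed here is the factorization in (12), whose sign is controlled by the two halves of lemma 1.

**Lemma 2.** *Let $x^*$ be a minimum point of $J$. For every $x>0$,*

$$
D(x^*,x)-D(x^*,T(x))\ \ge\ \Phi(x):=\sum_{i\in S}\Big(\frac{G_i^*}{G_i(x)}-1\Big)\Big((Hx)_iG_i(x)-(Hx^*)_iG_i^*\Big). \tag{12}
$$

*The function $\Phi$ is continuous and non-negative on $\mathcal C$, and it vanishes only where $Hx=Hx^*$.*

**Proof.** Write $G=G(x)$ and $\lambda_j=(H^TG)_j/h_j$. The left-hand side of (12) equals

$$
\sum_jh_jx_j^*\ln\lambda_j+\sum_jx_j\,(h-H^TG)_j. \tag{13}
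$$

If $x_j^*>0$, the weights $w_i=H_{i,j}G_i^*/h_j$ sum to one by (9), and $\lambda_j=\sum_iw_iG_i/G_i^*$. Jensen's inequality and $\ln v\ge1-1/v$ give

$$
\ln\lambda_j\ge\sum_iw_i\ln\frac{G_i}{G_i^*}\ge\sum_iw_i\Big(1-\frac{G_i^*}{G_i}\Big).
$$

Thus the first sum in (13) is at least $\sum_i(Hx^*)_iG_i^*(1-G_i^*/G_i)$. Since $h\ge H^TG^*$, the second is at least $\sum_i(Hx)_i(G_i^*-G_i)$. These two bounds add up to $\Phi(x)$.

By lemma 1, for $u\ge0$ the function $g(u+b_i;y_i)$ is strictly decreasing in $u$, while

$$
u\,g(u+b_i;y_i)=m(u+b_i;y_i)-b_i\,g(u+b_i;y_i)
$$

is strictly increasing. Both factors of the $i$th term of $\Phi$ therefore have the sign of $(Hx)_i-(Hx^*)_i$. Finally, $\Phi$ is continuous because $G$ is continuous and positive on $\mathcal C$. □

**Proposition 3.** *For every $x^{(0)}>0$, the sequence (10) converges to a minimum point of $J$ on $\mathcal C$.*

**Proof.** Choose a minimum point $x^*$. By lemma 2, the non-negative sequence $D(x^*,x^{(k)})$ is non-increasing and $\Phi(x^{(k)})\to0$. Each term of (11) is non-negative and tends to infinity with $x_j$, so the iterates are bounded. Let $\bar x$ be the limit of a subsequence. Then $\Phi(\bar x)=0$, so $H\bar x=Hx^*$ and $\bar x$ is a minimum point.

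We may now apply lemma 2 with $\bar x$ in place of $x^*$. The sequence $D(\bar x,x^{(k)})$ is non-increasing and tends to zero along the subsequence, so it tends to zero. The $j$th term of $D(\bar x,x)$ is bounded away from zero when $x_j$ is bounded away from $\bar x_j$. Hence $x^{(k)}\to\bar x$. □

Proposition 3 contains proposition 4 of [1] and removes its hypothesis that the iterates converge.

In practice, $g$ is often replaced by a quantity that is cheaper to evaluate, such as $(t+\sigma^2)/(s+\sigma^2)$ [11] or the exponential expression proposed in [1]. The next result bounds $g$ between these two approximations, after small shifts of $t$.

**Proposition 4.** *For all $s\ge0$ and all real $t$,*

$$
\frac{t+\sigma^2-\frac12}{s+\sigma^2}\ \le\ g(s;t)\ \le\ \exp\Big[\frac{t-s+\frac12}{s+\sigma^2}\Big]. \tag{14}
$$

*Moreover, for fixed $c>0$, as $t\to+\infty$ and uniformly for $|s-t|\le c\sqrt t$,*

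$$
g(s;t)=\exp\Big[-\frac{1+2(s-t)}{2(s+\sigma^2)}\Big]\Big\{1+O\Big(\frac1t\Big)\Big\}. \tag{15}
$$

Equation (15) is equation (28) of [1], where the error term is $O(1/\sqrt t)$. The proof is given in the appendix.

## 4. Concluding remarks

Convexity, the convergence of the iteration and the high-count approximation all follow from (4) and the positivity of a variance. The identity (4) uses the Gaussian form of the read-out noise, which is the case treated in [1]. We make no claim about other noise laws.

No convolution structure is required of $H$. Several images of one object are therefore covered by stacking their imaging matrices. Proposition 3 concerns the exact iteration (10), and does not address its ordered-subset variant or the iterations obtained by approximating $g$. Nor does it imply that the limit is stable under perturbations of the data, so the reasons given in [1] for early stopping or regularization still apply.

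## Appendix

We prove proposition 4. The first step is to show that, for all $s\ge0$ and real $t$,

$$
\sigma^2\ln g(s)+s\,g(s)=t+\theta,\qquad\text{for some }\theta=\theta(s,t)\text{ with }|\theta|\le\tfrac12. \tag{A.1}
$$

For $s=0$ we have $g(0)=\kappa$, and $\theta=-\frac12$. Let $s>0$. The function $v\mapsto\ln p(e^v)$ has derivative $m(e^v)$, and $\ln s-\ln(\rho s)=1/\sigma^2$. By (5) and the mean value theorem, there is a point $\xi\in(\rho s,s)$ such that

$$
\sigma^2\ln g(s)=t-\tfrac12-\sigma^2\,[\ln p(s)-\ln p(\rho s)]=t-\tfrac12-m(\xi).
$$

Thus $\theta=m(s)-m(\xi)-\frac12$. Lemma 1 and equation (6) give

$$
0<m(s)-m(\xi)<m(s)-m(\rho s)=-\frac{s\,g'(s)}{g(s)}=1-\frac{s\,m'(s)}{m(s)}<1,
$$

which proves (A.1).

Now put $a=(t-s+\theta)/(s+\sigma^2)$. Equation (A.1) becomes

$$
a=\frac{\sigma^2\ln g+s\,(g-1)}{s+\sigma^2},
$$

so $a$ is a weighted mean of $\ln g$ and $g-1$. Since $\ln g\le g-1$, it follows that

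$$
1+a\le g\le e^a. \tag{A.2}
$$

Together with $|\theta|\le\frac12$, this proves (14).

Finally, suppose that $t\to+\infty$ with $|s-t|\le c\sqrt t$. Then $s\ge t/2$ for large $t$, so $a=O(1/\sqrt t)$. By (A.2), $\ln(1+a)\le\ln g\le a$, and hence $\ln g=a+O(1/t)$. The exponent in (15) differs from $a$ by $(\theta+\frac12)/(s+\sigma^2)=O(1/t)$. This proves (15). □
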